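# The A Priori Traveling Repairman Problem Is NP-Hard on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *a priori* traveling repairman problem (TRP), each vertex of a metric is active independently with a given probability. We seek a master tour that minimizes the expected sum of arrival times when inactive vertices are skipped. Gørtz, Nagarajan and Navidi gave a constant-factor approximation algorithm. We determine how far this guarantee can be improved on the line, where the deterministic problem is solvable in quadratic time. There the *a priori* problem has a fully polynomial time approximation scheme, but solving it exactly is NP-hard. The hardness holds even if all vertices have the same probability, which is part of the input; numbers are encoded in binary. We also prove that, with positive probabilities, an optimal master tour on a line or a tree never passes a vertex without visiting it. These results answer two questions of van Ee and Sitters.

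**Keywords:** Traveling Repairman Problem, A Priori Optimization, NP-Hardness, Approximation Schemes

## 1 Introduction

Routes often have to be planned before the demand is known. *A priori* optimization [3] models this by asking for one master solution, which is later restricted to whichever customers appear. A basic question is how much harder this makes the underlying deterministic problem.

This paper studies that question for the traveling repairman problem, whose objective is the total waiting time of the customers. Van Ee and Sitters [6] gave a constant-factor approximation for *a priori* TRP with uniform probabilities. Gørtz, Nagarajan and Navidi [7] extended it to all independent probabilities. The lower bounds known for this model are inherited from deterministic TRP, so they say nothing about the effect of uncertainty.

The line is the natural place to isolate this effect. Deterministic TRP on the line is solved by a simple dynamic program [1]. The *a priori* traveling salesman problem (TSP) on the line is trivial, since the sorted cyclic order is optimal for every set of customers. We show that the two features together make the problem NP-hard.

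### 1.1 Problem Definition.

We are given a root $r$, a set $V$ of $n$ further vertices and a metric $d$. Distinct vertices may be co-located. The active set $A\subseteq V$ contains each $v$ independently with probability $p_v>0$. An instance is *uniform* if all $p_v$ equal the same number $p$.

A master tour $\tau$ is an ordering of $V$. Given $A$, the repairman starts at $r$ and visits $A$ in this order. The latency of an active vertex is the distance traveled until it is visited, and $\mathsf{LAT}^A_\tau$ is the sum of these latencies. The goal is to minimize $\mathsf{ELAT}_\tau=\mathbb E_A[\mathsf{LAT}^A_\tau]$. The minimum is denoted $\mathsf{OPT}$.

On the line, the root is at $0$ and each vertex has a coordinate. Input coordinates and probabilities are rationals written in binary.

In a tree metric, $v$ lies *behind* $u$ if $d(u,v)>0$ and $d(r,v)=d(r,u)+d(u,v)$. A tour is *outward* if every vertex precedes all vertices behind it. On the line, this means that each side of the root is visited in non-decreasing order of distance.

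### 1.2 Results.

Our main result is the following lower bound.

**Theorem 1.1.** *A priori TRP on the line is NP-hard, even for uniform instances (with $p$ part of the input).*

The hard instances have $p=\Theta(n^{-2/3})$, and we make no claim for a fixed constant $p$. The next result shows that Theorem 1.1 cannot be strengthened to hardness of approximation within any constant factor.

**Theorem 1.2.** *A priori TRP on the line, with arbitrary independent probabilities, has a $(1+\varepsilon)$-approximation algorithm running in time polynomial in the input size and $1/\varepsilon$.*

So on the line, the constant factor of [7] can be improved to $1+\varepsilon$, but not to $1$ unless P = NP. Both theorems use a structural result.

**Theorem 1.3.** *In a tree metric with positive independent probabilities, every optimal master tour is outward.*

Van Ee and Sitters [6] asked whether uniform *a priori* TRP on the line can be solved efficiently. They also left open whether optimal tours are outward, and suggested that this might lead to a dynamic program. By Theorems 1.3 and 1.1, the property holds and the problem is hard nevertheless.

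### 1.3 Related Work.

Deterministic TRP is polynomial on the line [1], also with vertex weights (see [13]). It is NP-hard on weighted trees [11], where it has an approximation scheme [12]. On general metrics there is a $3.59$-approximation [4].

The algorithm of [7] replaces each vertex by co-located copies of equal probability. A similar step is used for asymmetric *a priori* TSP in [5]. We use the following result from [7].

**Consecutive property** ([7, Theorem 2.6]). *Every uniform instance has an optimal master tour that visits each set of co-located vertices consecutively.*

Its proof conditions on the other vertices and compares a tour with a convex combination of two modified tours. Our proof of Theorem 1.3 extends this idea to a larger family of modifications.

The quadratic functions in our reduction are *half-products*. Badics and Boros [2] showed that minimizing a general half-product is NP-hard, and gave an approximation scheme. Their hardness result does not suffice here, because uniformity dictates one of the two coefficient sequences. We get around this using polynomials with coefficients $0,\pm1$ and a double root. Such roots have been studied in fractal geometry [10]. Theorem 1.2 uses the standard technique of trimming a dynamic program [8, 14].

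## 2 *A Priori* TRP on the Line

We reduce from Max-Cut on a graph $H$ with nodes $1,\dots,N$. The indices $1,\dots,n$ of a tour are called *places*.

Let $\delta>0$ be a sufficiently small absolute constant. The constants hidden in $O(\cdot)$ are absolute and do not depend on $\delta$. Let $\theta=0.754877\ldots$ be the real root of $x^3+x^2-1$. Let $D$ be the least power of two with $D\ge 17N^2/\delta$, and set
$$n=(16N+1)D,\qquad q=\theta^{1/D},\qquad p=1-q<1/D .$$
We work exactly in the field $\mathbb Q(q)$, and round to rationals only in Section 2.4.

Let $P(x)=-x-x^2+x^4-x^5+x^7$. The polynomial
$$F(x)=1+P(x)+x^8=(1-x^2-x^3)^2(1-x+x^2)$$
has a double root at $\theta$. For each node $v$, define $o_v=7v-6$ and
$$G_v(x)=F(x)\sum_{t=0}^{2v-1}(-x^8)^t=1+\sum_{t=0}^{2v-1}(-x^8)^tP(x)-x^{16v}.$$
All coefficients of $G_v$ are $0$ or $\pm1$.

For each term $\pm x^i$ of $G_v$, we reserve the seven places starting at $o_v+iD$ for a *gadget*. The gadgets of $G_v$ form *wire* $v$. Different gadgets occupy disjoint places. Number all gadgets $1,\dots,m$ according to their first places $j_1<\dots<j_m$. Since $m\le 12N^2$, we have
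$$mp\le\delta,\qquad np^2\le\delta. \tag{1}$$

Define
$$h_j=q^j\bigl(1+p(n-j)\bigr),\qquad \gamma(j)=2(h_j-h_{j+1}-h_{j+2}+h_{j+4}+h_{j+5}-h_{j+6}).$$
The signs in $\gamma$ are the coefficients of $\Gamma(x)=(1-x)(1-x^2)(1-x^3)$. Hence
$$\gamma(j)=2pq^j\bigl[(n-j)\Gamma(q)+\Omega(q)\bigr],\quad\text{where }\ \Omega(x)=\frac{\Gamma(x)}{1-x}-x\Gamma'(x). \tag{2}$$
Both $\Gamma$ and $\Omega$ are integer polynomials of degree $6$ that are positive on $(0,1)$. So $\gamma$ is positive and strictly decreasing on $\{1,\dots,n\}$.

For $y\in\{0,1\}^m$ and $0\le k\le m$, let $S_k(y)=\sum_{l>k}\gamma(j_l)y_l$. Call a function *admissible* if it has the form
$$\Psi(y)=c+\sum_{k=1}^m y_k\bigl(b_k+a_kS_k(y)\bigr),\qquad a_k,b_k,c\in\mathbb Q(q).$$
The admissible functions form a vector space containing all affine functions.

> **Algorithm 1.** Reducing Max-Cut to a uniform instance on the line.
> 1. Compute $n$, $p$ and the places $j_1,\dots,j_m$.
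> 2. Construct an admissible $\Psi$ with $\min\Psi=-\mathrm{maxcut}(H)$.
> 3. Construct $n$ points with $\mathsf{OPT}=C+(p^2/q)\min\Psi$, for a known number $C$.
> 4. Round $p$ and the coordinates to rationals, and return the instance.

### 2.1 Overview of Analysis.

We first assume Theorem 1.3, so that the only decision is how to interleave the two sides of the root. Section 2.2 carries out Step 3. Each gadget has two good internal orders, which represent a bit $y_k$. By adjusting coordinates we can choose the $a_k$ and $b_k$ freely. We cannot adjust the numbers $\gamma(j)$, as they do not depend on the coordinates.

Section 2.3 carries out Step 2. Our choice of $q$ creates one linear relation among the numbers $\gamma(j_k)$ for each wire. A single equation on $S_0(y)$ then forces the gadgets of each wire to switch together. Because the wires have different lengths, we can also isolate the product of any two wire variables.

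Section 2.4 completes the proof of Theorem 1.1. Sections 2.5 and 2.6 prove Theorems 1.3 and 1.2.

### 2.2 Analysis for Gadgets.

Consider a tour with non-zero coordinates $z_1,\dots,z_n$, in this order, and signs $\sigma_1,\dots,\sigma_n$. Define
$$\Phi=\sum_{i<l}z_i(\sigma_i-\sigma_l)\,q^{-i}h_l,\qquad W_j=p(n-j-1).$$
Direct calculation gives
$$h_j-h_{j+1}=pq^j(2+W_j),\qquad p\sum_{l=j+2}^n h_l=q^{j+2}W_j. \tag{3}$$

**Lemma 2.1.** *An outward tour has $\mathsf{ELAT}=p\sum_i|z_i|+(p^2/q)\Phi$. If places $j,j+1$ hold a left vertex $-L$ and a right vertex $R$, in this order, then exchanging them increases $\Phi$ by*
$$q(2+W_j)\bigl[R-L-2\xi+(R+L)\zeta\bigr], \tag{4}$$
*where*
$$\xi=p\sum_{i<j}q^{j-1-i}z_i,\qquad \zeta=\frac{p}{2+W_j}\sum_{l>j+1}\sigma_lq^{-j-2}h_l .$$
*Moreover, $|\zeta|\le W_j/(2+W_j)$.*

*Proof.* In an outward tour, a step from $z_i$ to a later $z_l$ has length $|z_l|-|z_i|+z_i(\sigma_i-\sigma_l)$. The first two terms telescope in each latency, and contribute $p\sum_i|z_i|$ in expectation. The step is taken with probability $p^2q^{l-i-1}$. Given that it is taken, it delays $1+p(n-l)$ active vertices in expectation. This proves the first claim.

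The exchange changes three kinds of terms in $\Phi$. By (3):

- The pairs with $i<j$ change by $-2q(2+W_j)\xi$ in total.
- The pair $(j,j+1)$ changes by $2q(1+W_j)(R-L)$.
- The pairs with $i\in\{j,j+1\}$ and $l>j+1$ change by $-qW_j(R-L)+q(2+W_j)(R+L)\zeta$ in total.

These sum to (4). The bound on $\zeta$ also follows from (3). ∎

For a fixed sign pattern, (4) is a linear identity in the coordinates. We may therefore use it while they are still unknown.

**Layout.** Fix an admissible $\Psi$. Take a positive integer $X_0\ge p^{-3}\max_k\max(|a_k|,|b_k|)$, and let $X_j=X_0p^{-j}$.

Each place $j$ outside the gadgets gets a *filler* vertex at $(-1)^jX_j$. Each gadget consists of three *stations*, which take two, three and two of its places, in this order. Station $s$ starts at place $i_s$. It has one right vertex at $R_s$ and $c_s$ co-located left vertices at $-L_s$, where $c_s=2$ for a middle station and $c_s=1$ otherwise.

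A *group* is a filler or a gadget. A group starting at place $j$ has *scale* $X_j$.

A tour is *regular* if all fillers and stations occupy their own places and, in each station $s$, the right vertex comes last ($u_s=0$) or first ($u_s=1$). Changing $u_s$ from $0$ to $1$ raises $\sum_l\sigma_lh_l$ by $g_s$ and lowers $\sum_i z_iq^{-i}$ by $\alpha_s$, where
$$g_s=2(h_{i_s}-h_{i_s+c_s}),\qquad \alpha_s=(L_s+R_s)(q^{-i_s-c_s}-q^{-i_s}).$$
Only the terms $-z_iq^{-i}\sigma_lh_l$ of $\Phi$ can depend on two different bits. So on regular tours,
$$\Phi(u)=\Phi(0)+\sum_s u_s\Bigl(\beta_s+\alpha_s\sum_{t>s}g_tu_t\Bigr), \tag{5}$$
where $\beta_s$ is the change in $\Phi$ caused by setting only $u_s$ to $1$.

We now prescribe the values of $\alpha_s$ and $\beta_s$. When discussing gadget $k$, we call its stations $1,2,3$, write $j=j_k$, and put
$$\bar\alpha=pq^{-j}X_j,\qquad \bar g=2pq^j(2+W_j).$$
Let $Y_k$ be the sum of $\alpha_t$ over the middle stations of earlier gadgets. Let $Z_k$ be the sum of $g_t$ over the middle stations of later gadgets. We require
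$$\begin{gathered}
\alpha_1=2\bar\alpha,\qquad \alpha_2=8\bar\alpha-a_k,\qquad \alpha_3=6\bar\alpha,\qquad \beta_s=\beta'_s-\alpha_sZ_k,\\
\text{where}\quad\beta_1'=\beta_3'=-3\bar\alpha\bar g,\qquad \beta_2'=-6\bar\alpha\bar g+\alpha_1g_3-b_k+\gamma(j)Y_k .
\end{gathered}\tag{6}$$

We record some estimates.

- By (3), $g_s=(1+O(p))c_s\bar g$ within the gadget, and $0<g_t\le2\bar g$ for all later stations. So $Z_k=O(m)\bar g$.
- We have $\gamma(j)=g_1-g_2+g_3=O(p)\bar g$. As $\gamma$ is decreasing, (1) gives $S_k(y)=O(\delta)\bar g$ for all $y$.
- The choice of $X_0$ gives $|a_k|\le p\bar\alpha$ and $|b_k|\le p\bar\alpha\bar g$.
- The $\alpha_t$ of all earlier gadgets sum to $O(p)\bar\alpha$, since scales grow geometrically.

In particular, $\beta_2'=(-4+O(p))\bar\alpha\bar g$ and $|\beta_s|=O(m)\bar\alpha\bar g$.

**Lemma 2.2.** *Conditions (6) form a non-singular linear system in the coordinates. In its solution, station $s\in\{1,2,3\}$ of a gadget of scale $X_j$ has $L_s,R_s=(s+O(\delta))X_j$.*

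*Proof.* In any tour with the fillers at their own places, the signs differ from an alternating sequence in at most $7m$ places. The weights $q^{-j-2}h_l$ in $\zeta$ are decreasing and at most $1+W_j$. Summation by parts therefore gives
$$|\zeta|\le p(1+14m)=O(\delta) \tag{7}$$
at every place of such a tour.

We solve for the stations in order. Assume that every earlier coordinate is at most four times the scale of its group in absolute value. The condition on $\alpha_s$ fixes $L_s+R_s=(2s+O(p))X_j$. Applying (4) $c_s$ times and using (7), we get
$$\beta_s=\kappa_s\bigl[(1+\eta_s)R_s-(1+\eta'_s)L_s-2\xi_s\bigr].$$
Here $\kappa_s\ge(2+W_j)/2$ and $\eta_s,\eta_s'=O(\delta)$ do not depend on any coordinate. The term $\xi_s$ is a linear form in the coordinates preceding the station, with coefficients of absolute value at most $p$. Thus $\xi_s=O(p)X_j$. Also $\beta_s/\kappa_s=O(mp^2)X_j$.

For small $\delta$ the two equations have a unique solution, and it satisfies $R_s-L_s=O(\delta)X_j$. This gives the claimed estimate and maintains the assumption. ∎

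Distances from the root thus increase along the intended order of fillers and stations. In particular, regular tours are outward.

**Lemma 2.3.** *Some optimal tour is regular.*

*Proof.* Take an optimal tour with the consecutive property. It is outward by Theorem 1.3. Exchanging adjacent vertices on opposite sides keeps it outward, so no such exchange decreases $\Phi$.

Suppose that some vertex is immediately followed by a vertex of an earlier group. They lie on opposite sides because the tour is outward. Reflecting the line if necessary, let the first be at $R$ and the second at $-L$. Then $L=O(p)R$. All preceding vertices are within distance $R$ of the root, so the geometric growth of the scales gives $\xi=O(p)R$. By the bound on $\zeta$ in Lemma 2.1 and by (1), the bracket in (4) is at least
$$R\Bigl(\frac{2}{2+pn}-O(p)\Bigr)\ge pR\Bigl(\frac{2}{3\delta}-O(1)\Bigr)>0 .$$
Visiting $-L$ first is therefore strictly better, a contradiction. So the groups appear in order, and (7) applies.

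Next suppose that, inside a gadget of scale $X_j$, some vertex is immediately followed by a vertex of an earlier station. With the same notation, Lemma 2.2 gives $R-L\ge(1-O(\delta))X_j$. The other terms in the bracket are $O(\delta)X_j$. This is again a contradiction, so the stations appear in order.

Finally, the two left vertices of each middle station are consecutive. Hence the tour is regular. ∎

**Lemma 2.4.** *We have $\mathsf{OPT}=C+(p^2/q)\min_y\Psi(y)$, for an explicitly computable number $C$.*

*Proof.* Call gadget $k$ *proper* if $(u_1,u_2,u_3)=(y_k,1-y_k,y_k)$ for a bit $y_k$. Let $\Phi_k$ be the part of the sum (5) in which $s$ belongs to gadget $k$. If all later gadgets are proper, their stations satisfy $\sum_t g_tu_t=Z_k+S_k(y)$. In that case
$$\Phi_k=\sum_{s=1}^3u_s\bigl(\beta_s'+\alpha_sS_k(y)\bigr)+\alpha_1g_2u_1u_2+\alpha_1g_3u_1u_3+\alpha_2g_3u_2u_3. \tag{8}$$
By the estimates following (6),
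$$\frac{\Phi_k}{\bar\alpha\bar g}=-3u_1-4u_2-3u_3+4u_1u_2+2u_1u_3+8u_2u_3+O(\delta).$$

| $u_1u_2u_3$ | 000 | 100 | **010** | 001 | 110 | **101** | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| value | 0 | −3 | **−4** | −3 | −3 | **−4** | 1 | 4 |

*Table 1: The values of $\Phi_k/(\bar\alpha\bar g)$, up to an error $O(\delta)$.*

Suppose that $k$ is the last improper gadget, and reset it to $010$. By Table 1, $\Phi_k$ drops by at least $(1-O(\delta))\bar\alpha\bar g$. The $\Phi_l$ with $l>k$ do not change. Those with $l<k$ change by $O(p)\bar\alpha\bar g$ in total, because their $\alpha_t$ sum to $O(p)\bar\alpha$. So $\Phi$ decreases. Hence all gadgets are proper in a best regular tour.

When all gadgets are proper, (6) and (8) give exactly
$$\Phi_k=\beta_2'+\alpha_2S_k(y)+y_k\bigl(b_k+a_kS_k(y)-\gamma(j_k)Y_k\bigr).$$
Sum over $k$. By the definition of $Y_k$, the terms $\alpha_2S_k(y)$ cancel the terms $-y_k\gamma(j_k)Y_k$. So $\Phi$ equals $\Psi(y)$ plus a known constant. Lemmas 2.1 and 2.3 complete the proof. ∎

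### 2.3 Analysis for Wires.

The *encoding* of $w\in\{0,1\}^N$ is the following vector $y$. A gadget $k$ of wire $v$ has $y_k=w_v$ if its term in $G_v$ is positive, and $y_k=1-w_v$ otherwise. Let $y^0$ be the encoding of $w=0$.

For a polynomial $E=\sum_ie_ix^i$, let $\Lambda_v(E)=\sum_ie_i\gamma(o_v+iD)$. By (2) and $q^D=\theta$,
$$\Lambda_v(E)=2pq^{o_v}\Bigl[E(\theta)\,\Omega(q)+\bigl((n-o_v)E(\theta)-D\theta E'(\theta)\bigr)\Gamma(q)\Bigr]. \tag{9}$$
In particular, $\Lambda_v$ vanishes on all multiples of $F$.

**Lemma 2.5.** *We have $S_0(y)=S_0(y^0)$ if and only if $y$ is an encoding.*

*Proof.* Let $E_v$ be the sum of those terms of $G_v$ whose gadgets have $y_k\ne y_k^0$. Then
$$S_0(y)-S_0(y^0)=\sum_v\Lambda_v(E_v).$$
The vector $y$ is an encoding exactly when every $E_v$ is $0$ or $G_v$. In that case the sum vanishes.

For the converse, we first show that $x^D-\theta$ is irreducible over $K=\mathbb Q(\theta)$. Since $D$ is a power of two, Capelli's theorem [9, VI, Theorem 9.1] says that this holds if $\theta\notin K^2$ and $\theta\notin-4K^4$. The second condition holds because $K$ is real and $\theta>0$.

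For the first condition, $x^3+x^2-1$ has squarefree discriminant $-23$, so the ring of integers of $K$ is $\mathbb Z[\theta]$. Any square root of $\theta$ in $K$ would lie in this ring. But $\theta\mapsto3$ defines a homomorphism $\mathbb Z[\theta]\to\mathbb F_5$, and $3$ is not a square modulo $5$.

As $7N\le D$, the powers $q,q^2,\dots,q^{7N}$ are linearly independent over $K$. By (9), $\Lambda_v(E_v)/(2p)$ is a $K$-linear combination of $q^{7v-6},\dots,q^{7v}$. So if the sum vanishes, the bracket in (9) is zero as a polynomial in $q$, for each $v$.

The polynomials $\Gamma$ and $\Omega$ are linearly independent, since $\Gamma(-1)=0$ and $\Omega(-1)=8$. Therefore $E_v(\theta)=E_v'(\theta)=0$. A short calculation (Appendix A) shows that this forces $E_v\in\{0,G_v\}$. ∎

**Lemma 2.6.** *For any nodes $v<v'$, there is an admissible function whose value on the encoding of each $w$ is $w_vw_{v'}$.*

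*Proof.* For $0\le t<2v'$, let $k(t)$ be the gadget of wire $v'$ whose term has degree $8t+1$. For each node $i$, let $E_{i,t}$ be the sum of the terms of $G_i$ whose gadgets come after $k(t)$. On encodings,
$$S_{k(t)}(y)-S_{k(t)}(y^0)=\sum_iw_i\Lambda_i(E_{i,t}).$$

If $t\ge2i$, then $E_{i,t}=0$. If $t<2i$, the terms of $G_i$ of degree greater than $8t$ sum to
$$F\sum_{t'=t}^{2i-1}(-x^8)^{t'}-(-x^8)^t .$$
To obtain $E_{i,t}$, we omit the term of degree $8t+1$ when $i\le v'$. Let $\chi_i=1$ for $i\le v'$ and $\chi_i=0$ otherwise. Then $E_{i,t}\equiv-(-x^8)^t(1-\chi_ix)$ modulo $F$, and so
$$\Lambda_i(E_{i,t})=(-1)^{t+1}\bigl[\gamma(o_i+8tD)-\chi_i\gamma(o_i+8tD+D)\bigr]=(-\theta^8)^t\ell_i(t).$$
By (2), $\ell_i$ is an affine function of $t$. It is non-zero for integers $0\le t<2i$, because $\gamma$ is positive and strictly decreasing.

Define $U_t=(-\theta^8)^{-t}\bigl(S_{k(t)}(y)-S_{k(t)}(y^0)\bigr)$. On encodings, $U_t=\sum_{i:\,2i>t}\ell_i(t)w_i$. Second differences annihilate affine functions, so
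$$U_{2v-1}-2U_{2v}+U_{2v+1}=\ell_v(2v-1)\,w_v .$$
All three indices are less than $2v'$.

Multiply this identity by $w_{v'}/\ell_v(2v-1)$. For each $t$, the bit $w_{v'}$ equals $y_{k(t)}$ or $1-y_{k(t)}$, according to the sign of the term. Substituting this expression turns $w_{v'}U_t$ into an admissible function. ∎

### 2.4 Overall Analysis Including Rounding.

We can now prove Theorem 1.1. The cut of $H$ defined by $w$ has size $\sum_{vv'\in E(H)}(w_v+w_{v'}-2w_vw_{v'})$. By Lemma 2.6, some admissible $\Psi_0$ equals minus this size on all encodings. Put
$$\Psi(y)=\Psi_0(y)+M\bigl(S_0(y)-S_0(y^0)\bigr)^2 .$$
This is admissible, because $S_0(y)^2=\sum_ky_k\bigl(\gamma(j_k)^2+2\gamma(j_k)S_k(y)\bigr)$.

The number $q$ is a root of $x^{3D}+x^{2D}-1$. So it is an algebraic integer whose conjugates have modulus at most $2$. It follows that $S_0(y)-S_0(y^0)\in\mathbb Z[q]$ has all conjugates of modulus $2^{O(n)}$. If $y$ is not an encoding, this number is non-zero by Lemma 2.5. Its norm is then a non-zero integer, so its absolute value is at least $2^{-O(nD)}$.

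Take an integer $M$ that exceeds an upper bound on $1+\max_y|\Psi_0(y)|$ by a suitable factor $2^{O(nD)}$. Then $\Psi$ is positive outside the encodings. Hence $\min\Psi=-\mathrm{maxcut}(H)$, and Lemma 2.4 gives
$$\mathsf{OPT}=C-\frac{p^2}{q}\,\mathrm{maxcut}(H). \tag{10}$$

All of this takes polynomial time. We store an element of $\mathbb Q(q)$ as $3D$ rationals. Each coefficient of $\Psi_0$ is a sum of polynomially many quotients of explicit polynomials in $q$, of polynomial degree and bit length. So $\Psi_0$ has polynomial bit length, and $M$ and $X_0$ can be chosen with polynomial bit length too. The coordinates solve the non-singular linear system of Lemma 2.2, which is a linear system of polynomial size over $\mathbb Q$.

It remains to round. The expected latency of any tour is Lipschitz in each coordinate with constant $2n$, and in $p$ with constant $2n^3\max_i|z_i|$. So we can round $p$ and the coordinates to polynomially many bits while changing the cost of every tour by less than $p^2/(4q)$. The rounded instance is rational and uniform. By (10), its optimal value determines $\mathrm{maxcut}(H)$. This completes the proof of Theorem 1.1. ∎

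### 2.5 Establishing the Outward Property.

We now allow non-uniform probabilities. The first step holds in any metric.

Let $v_1,\dots,v_{k+1}$, with $k\ge1$, appear in this order in a tour $\tau$. Let $p_1,\dots,p_{k+1}>0$ be their probabilities. We define $k+1$ modified tours:

- Tour $\tau_1$ moves $v_{k+1}$ to just before $v_1$.
- For $2\le j\le k+1$, tour $\tau_j$ moves $v_1,\dots,v_{j-1}$, in order, to just before $v_j$.

**Lemma 2.7.** *If $v_1,\dots,v_{k+1}$ are co-located, then there are $\lambda_1>0$ and $\lambda_2,\dots,\lambda_{k+1}\ge0$ with*
$$\sum_j\lambda_j(\mathsf{ELAT}_{\tau_j}-\mathsf{ELAT}_\tau)\le0 .$$

*Proof.* Call the $v_i$ *special*, and call the position of $v_i$ in $\tau$ *slot* $i$. Each $\tau_j$ redistributes the special vertices among the slots. For a tour and an interval $I$ of slots, define:

- $\pi_I$, the probability that $I$ holds an active special vertex;
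- $\mu_I$, the expected number of active special vertices in $I$;
- $\mu_{>I}$, the expected number of them in the slots after $I$.

Appendix B gives weights $\lambda_j$, depending only on the $p_i$, such that every interval $I$ satisfies
$$\sum_j\lambda_j\bigl(\mu_{>I}(\tau_j)-\mu_{>I}(\tau)\bigr)\le0,\qquad \sum_j\lambda_j\bigl(\pi_I(\tau_j)-\pi_I(\tau)\bigr)\le0. \tag{11}$$

Condition on the set $B$ of active non-special vertices. These vertices cut the slots into intervals. For such an interval $I$, consider inserting one special vertex there into the tour on $B$. Let $T_I$ be its latency. Let $n_I$ be the number of later vertices of $B$, and let $\Delta_I\ge0$ be the delay caused to each of them (with $\Delta_I=0$ if $n_I=0$). These quantities are the same for all the tours.

By independence, the conditional expected latency of each tour is
$$\mathsf{LAT}^B_\tau+\sum_I\mu_IT_I+\sum_I\Delta_I\,\pi_I\,(n_I+\mu_{>I}).$$

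By the triangle inequality, $T_I$ is non-decreasing along the tour. So the first sum is a constant plus a non-negative combination of the $\mu_{>I}$. Its $\lambda$-weighted change is non-positive by (11).

For the second sum, note that $\mu_{>I}(\tau_j)>\mu_{>I}(\tau)$ only if slot $j$ comes after $I$. In that case $\pi_I(\tau_j)=0$. So replacing $\mu_{>I}(\tau_j)$ by $\mu_{>I}(\tau)$ does not decrease any term. After this replacement, the weighted change is non-positive by (11). Taking the expectation over $B$ proves the lemma. ∎

*Proof of Theorem 1.3.* Suppose that, in $\tau$, some vertex $u$ is preceded by vertices behind it. Let $v_1,\dots,v_k$ be all of these, in order, and let $v_{k+1}=u$.

Write $d=d'+d''$, where $d''$ counts only the edges of the subtree below $u$ and $d'$ counts the remaining edges. Expected latency is linear in the metric, so it splits as $\mathsf{ELAT}'+\mathsf{ELAT}''$. In $d'$ the vertices $v_1,\dots,v_{k+1}$ are co-located, so Lemma 2.7 applies to $\mathsf{ELAT}'$.

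In $d''$, every vertex that is not behind $u$ is co-located with the root. This includes $u$ and all vertices preceding $v_1$. Each $\tau_j$ can be obtained from $\tau$ by moving some such vertices to just before $v_1$. For $j=1$ we move $u$. For $j\ge2$ we move the non-special vertices between $v_1$ and $v_j$.

The moved vertices get latency zero in $d''$, and no other latency in $d''$ increases. So $\mathsf{ELAT}''_{\tau_j}\le\mathsf{ELAT}''_\tau$. For $j=1$ the inequality is strict, because $u$ has positive $d''$-latency in $\tau$ whenever $v_1$ and $u$ are both active.

Adding the two parts gives $\sum_j\lambda_j(\mathsf{ELAT}_{\tau_j}-\mathsf{ELAT}_\tau)<0$. So $\tau$ is not optimal. ∎

### 2.6 The Approximation Scheme.

We prove Theorem 1.2 for $0<\varepsilon\le1$. Sort each side by distance, breaking ties arbitrarily and counting coordinate $0$ as the right side.

Some optimal tour is an interleaving of these two lists. To see this, perturb the coordinates so that they are non-zero and both lists are strictly sorted. Then apply Theorem 1.3 and let the perturbation tend to zero.

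As in Lemma 2.1, an interleaving costs $\sum_vp_v|z_v|$ plus an expected *turning cost*. A step from $v$ to the opposite side adds $2|z_v|$ to the turning cost for each later active vertex.

We build the tour backwards, and describe a suffix by a triple $(T,N_+,N_-)$. Here $T$ is its expected turning cost. The number $N_+$ is the expectation of its number of active vertices, counted only when its first active vertex is on the right. The number $N_-$ is defined symmetrically. The empty suffix has triple $(0,0,0)$. Prepending a right vertex $v$ gives
$$\Bigl(T+2p_v|z_v|N_-,\ \ (1-p_v)N_++p_v(1+N_++N_-),\ \ (1-p_v)N_-\Bigr),$$
and a left vertex is symmetric. All coefficients of these maps are non-negative.

For each pair $(i,j)$, we keep a set of suffixes made of the last $i$ vertices of the right list and the last $j$ of the left list. We obtain it by extending the sets for $(i-1,j)$ and $(i,j-1)$. We then retain one suffix in each box of a geometric grid of ratio $1+\varepsilon/(2n)$, treating zero as a separate class in each component.

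All triples have polynomial bit length, so the number of boxes is polynomial in the input size and $1/\varepsilon$. By induction, the optimal tour's suffix of length $t$ has a retained counterpart on the same vertices whose triple is componentwise at most $(1+\varepsilon/(2n))^t$ times its own. At $t=n$ this factor is at most $1+\varepsilon$. ∎

## Appendix A. Partial sums of $G_v$ in the proof of Lemma 2.5

Let $E$ be a sum of some of the terms of $G_v$, with $E(\theta)=E'(\theta)=0$. Replacing $E$ by $G_v-E$ if necessary, assume that $E$ has no constant term. We show that $E=0$.

Suppose not. A single monomial does not vanish at $\theta$, so $E$ contains a term of some block $(-x^8)^tP$. Divide $E$ by $(-x^8)^t$ for the least such $t$. The quotient still has a double root at $\theta$. It equals $P_0+P_1+P_2$, where:

- $P_0$ is a non-empty sum of terms of $P$;
- $P_1$ is either $x^8$ or a possibly empty sum of terms of $-x^8P$;
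- $P_2$ has coefficients $0,\pm1$ and only terms of degree at least $16$.

The linear functional $\phi(f)=11f(\theta)-\theta f'(\theta)$ vanishes on this quotient. We have $\phi(x^i)=(11-i)\theta^i$, which gives the following values to within $0.001$.

| term | $-x$ | $-x^2$ | $x^4$ | $-x^5$ | $x^7$ |
|---|---|---|---|---|---|
| $\phi$ | −7.549 | −5.129 | 2.273 | −1.471 | 0.559 |

| term | $x^8$ | $x^9$ | $x^{10}$ | $-x^{12}$ | $x^{13}$ | $-x^{15}$ |
|---|---|---|---|---|---|---|
| $\phi$ | 0.316 | 0.159 | 0.060 | 0.034 | −0.052 | 0.059 |

By the first table, either $\phi(P_0)\ge0.55$ or $\phi(P_0)\le-0.9$. By the second, $-0.06\le\phi(P_1)\le0.32$. Finally,
$$|\phi(P_2)|\le\sum_{i\ge16}(i-11)\theta^i=\theta^{16}\Bigl(\frac5{1-\theta}+\frac{\theta}{(1-\theta)^2}\Bigr)<0.37 .$$
So $\phi(P_0+P_1+P_2)$ is at least $0.12$ or at most $-0.21$, a contradiction.

## Appendix B. Choice of weights in the proof of Lemma 2.7

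For $1\le s\le k$, let
$$Q_s=\prod_{i\le s}(1-p_i),\qquad \omega_s=\frac{p_{k+1}Q_s}{1-Q_s},$$
and let $\omega_{k+1}=0$. Set $\lambda_1=1$ and $\lambda_j=\omega_{j-1}-\omega_j\ge0$ for $j\ge2$. Then $\sum_{j>s}\lambda_j=\omega_s$ for $s\ge1$.

We verify (11) for $I=\{a+1,\dots,s\}$. The first sum is zero if $s=k+1$. Otherwise it equals $-p_{k+1}+\omega_s\sum_{i\le s}p_i$. Now $Q_s\sum_{i\le s}p_i$ is at most the probability that exactly one of $v_1,\dots,v_s$ is active, which is at most $1-Q_s$. So the first sum is non-positive.

For the second sum, let $Q=\prod_{a<i\le\min(s,k)}(1-p_i)$. There are four cases.

- If $a=0$ and $s=k+1$, then $\pi_I$ is the same in all tours.
- If $a=0$ and $s\le k$, the sum is $p_{k+1}Q_s-\omega_s(1-Q_s)=0$.
- If $a\ge1$ and $s\le k$, then $Q_s=Q_aQ$, and the sum is
$$(\omega_a-\omega_s)(Q-Q_s)-\omega_s(1-Q)=\omega_aQ(1-Q_a)-\omega_s(1-Q_s)=0 .$$
- If $a\ge1$ and $s=k+1$, the sum is
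$$-p_{k+1}Q+\omega_a(1-Q_a)Q(1-p_{k+1})=p_{k+1}Q\bigl(Q_a(1-p_{k+1})-1\bigr)\le0 .$$

This proves (11).
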